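# Taut Strings in Statistical Inverse Problems: Root-$n$ Recovery under Heavy Tails and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Pokojovy and Wan recover the state of a nonlinear inverse problem at the rate $n^{-1/2}$. They assume Gaussian errors, a piecewise Hölder signal of order greater than $1/2$, and Lipschitz stability in $W^{-s,p}(0,1)$ for some $s\ge1$. Using truncated quantile taut strings, we obtain this rate for every $s>\max\{1/2,1-1/p\}$, without moment assumptions and with $O(\sqrt n)$ outliers. The iid errors must be suitably centered and have a positive Lipschitz density near the quantiles used. The outlier positions may depend on the errors if the strings are averaged over an interval of quantile levels.

For errors of finite Fisher information, this range of $s$ cannot be enlarged at this level of contamination. For such errors, $1<p\le2$ and $0<s<1$, a suitably tuned string attains the minimax rate, logarithms included, over classes of smoothness between $1/2$ and $1$ that allow jumps. With smoothness above $1/2$ and $o(\sqrt n)$ outliers, we also prove a central limit theorem.

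**Key words:** inverse problems; taut string estimator; quantile regression; outliers; minimax rates; martingales

**MSC (2020):** 62G08, 62G20, 62G35, 60G44, 65J20

## 1 Introduction

Consider an operator $\mathcal A\colon\mathfrak D(\mathcal A)\subset\mathscr X\to\mathscr Y$ between Banach spaces and the equation
$$y=\mathcal A(x),\tag{1.1}$$
where $y$ is a function on $(0,1)$. The state $x$ is to be recovered from $n$ local averages of $y$, each observed with an error of fixed intensity. A natural strategy has two steps (cf. [2]):

I) Estimate $y$ by nonparametric regression.

II) Solve a regularized version of Equation (1.1) with the estimate in place of $y$.

Kim, Pokojovy and Wan [16] carry out Step I) with the taut string of Davies and Kovac [9]. For piecewise Hölder signals of order greater than $1/2$ and errors of finite variance, they bound its error in $W^{-1,p}$ by $O_{\mathbf P}(n^{-1/2})$ [16, Theorem 2.4]. For Gaussian errors, they transfer this rate to the state if $\mathcal A^{-1}$ is Lipschitz continuous with respect to $W^{-s,p}$ for some $s\ge1$ [16, Theorem 3.5]. Their rates in stronger norms are slower, and they study robustness only numerically.

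With finite variance and no outliers, even the unsmoothed data converge at the rate $n^{-1/2}$ in $W^{-1,p}$. The classical string inherits this rate because its antiderivative stays close to that of the data. For the same reason, one large outlier can ruin it. We therefore work mainly with the quantile taut string (see Dümbgen and Kovac [12]), for which no such comparison with the data is available.

Put $s_p:=\max\{1/2,1-1/p\}$ and let $\eta$ be the fraction of outliers. Our conditions on the errors and outliers are collected in Assumption 2.2. They admit Cauchy errors and require a known bound on the signal. Under them we prove the following.

- **Parametric rate.** For signals of smoothness $\alpha\in[1/2,1]$, the risk in $W^{-s,p}$ is $O(n^{-1/2}+\eta)$ for all $s>s_p$. Under Lipschitz stability, the state is recovered at the same rate (Theorems 2.10 and 3.2).
- **Optimality.** A single estimator, tuned to $\alpha$ but not to $s$, $p$ or $\eta$, attains the minimax rate for all $0<s<1$ and $1<p\le2$, and in an explicit range of $p>2$. If $\eta\asymp n^{-1/2}$ and $s\le s_p$, no estimator attains $n^{-1/2}$ uniformly. These lower bounds assume finite Fisher information (Theorem 2.10).
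- **Limit law.** For $\alpha>1/2$, $\eta=o(n^{-1/2})$ and suitable tuning, the rescaled error converges to Gaussian white noise in $W^{-s,p}$, $s>s_p$ (Corollary 2.7).

Corollary 2.7 also covers the classical string with a narrower tube, under the noise assumptions of [16, Theorem 2.4] and for any positive Hölder exponent.

Most earlier work on these estimators concerns strong or pointwise losses. For the classical string, see Mammen and van de Geer [18] and the recent pointwise limit law of Ghoshal, Goswami and Chatterjee [15]. For the quantile string, Madrid Padilla and Chatterjee [17] give global bounds in a Huber loss, and Ghoshal and Chatterjee [14] give pointwise bounds. On signals of bounded variation, bounds of this kind cannot go below $n^{-1/3}$, because they do not capture cancellation between errors at different locations.

Among other methods, multiscale total variation estimators are minimax up to logarithms in linear Gaussian inverse problems [10]. Local medians reduce heavy-tailed regression to a Gaussian problem [3, 4]. The closest minimax result known to us is that of Uppal, Singh and Póczos [22] on estimating continuous densities under contamination in negative Besov norms. It holds up to logarithms, and our polynomial exponents agree with a limiting case of theirs. Combining a minimax rate with efficient estimation of linear functionals is the plug-in property of [1].

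Our main tool is the observation that the fitted values of an extremal quantile string are stopping times when the *level* is treated as time, in both directions. The two resulting families of martingales linearize the estimator and bound the number of observations it interpolates. We have not seen this argument elsewhere. It replaces the usual equicontinuity argument, which is unavailable because the subgraphs of monotone functions already fail to form a Donsker class [11].

Section 2 treats the regression problem and Section 3 the recovery of the state. Two examples follow in Section 4. The Appendix contains the deterministic facts about taut strings that we use.

## 2 Nonparametric Regression and Quantile Taut Strings

### 2.1 Functional Spaces

For $s>0$ and $1<p<\infty$, let $W^{-s,p}$ be the dual of $W^{s,p'}(0,1)$, where $1/p+1/p'=1$, with norm $\|\cdot\|_{-s,p}$. In [16] the test functions vanish at $0$, which gives a smaller norm. Our results hold for that convention too, since our lower bounds use only test functions supported in $[1/4,3/4]$. By duality, the Sobolev embedding theorem gives the compact embedding
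$$W^{-s_0,2}\hookrightarrow W^{-s,p}\quad\text{for }0<s_0<s-(1/2-1/p)_+ .\tag{2.1}$$
If $s>s_p$, one can take $s_0\in(1/2,1)$.

We identify $v\in\mathbb R^n$ with the step function equal to $v_i$ on the cell $((i-1)/n,i/n]$. Thus $\|v\|_2^2=n^{-1}\sum v_i^2$ and $\mathrm{TV}(v)=\sum|v_{i+1}-v_i|$. Let $P_j$ denote averaging over the dyadic intervals of length $2^{-j}$. Define
$$\Gamma_\beta(t):=\begin{cases}t^\beta,&\beta>0,\\(1+\log t)^{1/p},&\beta=0,\\1,&\beta<0,\end{cases}\qquad\omega(x):=x\,\Gamma_{1-1/p-s}(1/x)$$
for $t\ge1$ and $0<x\le1$, and put $\omega(0):=0$.

**Lemma 2.1.** *Let $0<s<1$.*

*a) For $v\in L^p$, we have $\|v\|_{-s,p}^p\lesssim\sum_{j\ge0}2^{-jsp}\|P_jv\|_p^p$.*

*b) If a random function $r$ satisfies $|r|\lesssim1$ and $\mathbf E\|r\|_1\lesssim x$ with $x\in(0,1]$, then $\mathbf E\|r\|_{-s,p}\lesssim\omega(x)$.*

*c) If $X\in\mathbb R^n$ has centered uncorrelated entries, then $\mathbf E\|P_jX\|_2^2\le2^jn^{-1}\mathbf E\|X\|_2^2$.*

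*Proof.* a) For a test function $\varphi$,
$$\int v\varphi=\int (P_0v)\varphi+\sum_{j\ge1}\int (P_jv)(\varphi-P_{j-1}\varphi).$$
Jensen's inequality gives
$$\|\varphi-P_j\varphi\|_{p'}^{p'}\le2^j\iint_{|t-t'|\le2^{-j}}|\varphi(t)-\varphi(t')|^{p'}\,dt\,dt'.$$
Hence $\sum_j2^{jsp'}\|\varphi-P_j\varphi\|_{p'}^{p'}\lesssim\|\varphi\|_{W^{s,p'}}^{p'}$. Now apply Hölder's inequality.

b) We may assume $|r|\le1$. Then $\|P_jr\|_p^p\le\|r\|_1\min\{1,2^j\|r\|_1\}^{p-1}$, so a) gives $\|r\|_{-s,p}\lesssim\omega(\|r\|_1)$. Since $\omega$ is nondecreasing and $\omega(x)/x$ is nonincreasing, $\omega(\|r\|_1)\le(1+\|r\|_1/x)\,\omega(x)$.

c) Each value of $P_jX$ has the form
$$\sum_ic_iX_i\quad\text{with}\quad0\le c_i\le2^j/n,\quad\sum_ic_i=1.\tag{2.2}$$
Its variance is at most $2^jn^{-1}\sum_i c_i\mathbf EX_i^2$. Integrate over $(0,1)$. □

### 2.2 Nonparametric Regression with Outliers

Let $\mu$ be a signal with $|\mu|\le L$, and let $\mu^{[n]}=(\mu_1,\dots,\mu_n)$ be its cell averages. As in [16, Equation (2.11)], the clean data are
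$$Y_i^0=\mu_i+\varepsilon_i,\qquad1\le i\le n,$$
where the $\varepsilon_i$ are iid with distribution function $F$. We observe a vector $Y$ that agrees with $Y^0$ outside a set $\mathcal O$ of at most $k$ indices, and put $\eta:=k/n$. The values on $\mathcal O$ are arbitrary and may depend on all the errors.

Smoothness is measured by
$$K(\mu,\lambda):=\inf_{u\in\mathrm{BV}}\big\{\|\mu-u\|_2^2+\lambda\mathrm{TV}(u)\big\}.$$
For $0<\alpha\le1$, let
$$\mathscr B_\alpha(L):=\big\{\mu:\ |\mu|\le L,\ K(\mu,\lambda)\le L\lambda^{2\alpha/(1+\alpha)}\text{ for }0<\lambda\le1\big\}.$$
These classes decrease in $\alpha$. Every function of bounded variation lies in some $\mathscr B_1(L)$, and every piecewise $C^\alpha$ function lies in some $\mathscr B_\alpha(L)$. For the latter, take a step function on a mesh of width $h=\lambda^{1/(1+\alpha)}$, refined at the jumps. It has uniform error $O(h^\alpha)$ and variation $O(h^{\alpha-1})$. The same argument shows that $\mathscr B_\alpha(L)$ contains a small ball of $C^\alpha$.

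For a tuning parameter $\lambda\in[1/n,1]$, put
$$b:=n\lambda,\qquad R:=K(\mu,\lambda)+\lambda+b^{-2}.$$
From now on, implied constants may depend on $F$, $L$, the exponents, and the quantities $\nu$ and $M$ introduced below. They never depend on $n,k,\lambda,j$, the signal or the quantile level.

Truncate a near-minimizer in the definition of $K$ to $[-L,L]$ and take its cell averages. This gives $u\in[-L,L]^n$, and we have
$$\|u-\mu^{[n]}\|_2^2+\lambda\mathrm{TV}(u)\le R,\qquad\|\mu^{[n]}-\mu\|_2^2\lesssim R,\qquad\sup_t\Big|\int_0^t(\mu^{[n]}-\mu)\Big|\le2L\lambda.\tag{2.3}$$
For the second bound, note that cell averaging changes a function $v$ with $|v|\le L$ by at most $2L\,\mathrm{TV}(v)/n$ in squared $L^2$-norm.

### 2.3 The Taut String Estimators

The classical taut string estimator with tube radius $\lambda$ is (cf. [9, 18])
$$\mathcal Ty:=\operatorname*{arg\,min}_{\theta\in\mathbb R^n}\big\{\tfrac12\|y-\theta\|_2^2+\lambda\mathrm{TV}(\theta)\big\}.$$
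The radius used in [16] is of order $n^{-1/2}$.

For $\tau\in(0,1)$, let $\rho_\tau(x):=x(\tau-\mathbf 1\{x<0\})$. A *$\tau$-string* of $y$ is any minimizer of
$$Q(\theta):=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\mathrm{TV}(\theta).$$
By Lemma A.2, there are a smallest and a largest $\tau$-string, $\theta^{\tau,-}(y)$ and $\theta^{\tau,+}(y)$. A bar denotes entrywise truncation to $[-M,M]$.

Fix $0<\tau_1\le\tau_2<1$ and a finite signed measure $\nu$ on $[\tau_1,\tau_2]$ of total mass one. For any measurable choice of $\tau$-strings $\theta^\tau$ of $Y$, our estimator is
$$\hat\mu_n:=\int\bar\theta^\tau\,\nu(d\tau).\tag{2.4}$$

**Assumption 2.2.** Let $q_\tau:=\inf\{t:F(t)\ge\tau\}$.

1) In a neighborhood of $[q_{\tau_1},q_{\tau_2}]$, $F$ has a positive Lipschitz density $f$. Moreover, $\int q_\tau\,\nu(d\tau)=0$.

2) $M\ge L+1+\max\{|q_{\tau_1}|,|q_{\tau_2}|\}$.

3) Either $\nu$ has a bounded density, or the set $\mathcal O$ is independent of the errors.

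The unit mass at $1/2$ gives the *median string*, for errors of median zero. The uniform law on $[1/4,3/4]$ gives the *interquartile string*. It suits symmetric errors and lets an adversary choose $\mathcal O$ after seeing the data. In general, the influence function will be
$$\chi(x):=\int\frac{\tau-\mathbf 1\{x\le q_\tau\}}{f(q_\tau)}\,\nu(d\tau).$$

### 2.4 Linearization of the Quantile Taut String

Assumption 2.2 is in force throughout this subsection. When working at a fixed $\tau\in[\tau_1,\tau_2]$, we replace $(\mu,u,\varepsilon)$ by $(\mu+q_\tau,u+q_\tau,\varepsilon-q_\tau)$. This changes neither the data nor $R$, and gives
$$F(0)=\tau,\qquad\gamma:=f(0)\asymp1,\qquad|\mu_i|,|u_i|\le M-1.$$
Choose $a\in(0,1]$, independent of $\tau$, such that on $[-2a,2a]$ the density is Lipschitz and $f$, $F$, $1-F$ are bounded away from zero. For a bounded measurable function $w$, put
$$S_w(\theta):=\frac1n\sum_i\int_0^{\theta_i-\mu_i}w(x)\big(\mathbf 1\{\varepsilon_i\le x\}-F(x)\big)\,dx.$$

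**Lemma 2.3.** *Let $\theta$ be a $\tau$-string of a vector that differs from $Y^0$ in at most $n\eta'$ entries. Then, with a constant depending also on $\|w\|_\infty$,*
$$\mathbf E\|\bar\theta-\mu^{[n]}\|_2^2+\mathbf E|S_w(\bar\theta)|\lesssim R+\eta'.$$

*Proof.* We first show that, for each fixed $\kappa\in(0,1]$,
$$\mathbf E\sup_{v\in[-M,M]^n}\Big(|S_w(v)|-\kappa\|v-\mu^{[n]}\|_2^2-\kappa\lambda\mathrm{TV}(v)\Big)_+\lesssim R.\tag{2.5}$$
By scaling, we may assume $|w|\le1$. For each $t$, the variables
$$X_i(t):=w(t-\mu_i)\big(\mathbf 1\{Y_i^0\le t\}-F(t-\mu_i)\big)$$
are independent, centered and bounded by one. With $I$ ranging over discrete intervals, define
$$g_i(t):=\max_{I\ni i}\frac1{|I|}\Big(\Big|\sum_{l\in I}X_l(t)\Big|-\kappa b\Big)_+.$$
Then $|\sum_IX_i(t)|\le\kappa b+\sum_Ig_i(t)$ for every $I$.

Suppose $g_i(t)>x>0$ and split the maximizing interval at $i$. Then one of four random walks $Z_m$ (two directions, two signs) exceeds $\kappa b/2+xm$ for some $m$. By Hoeffding's lemma, $\exp(2xZ_m-2x^2m)$ is a supermartingale. The maximal inequality gives
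$$\mathbf P\{g_i(t)>x\}\le4e^{-\kappa bx}.\tag{2.6}$$

With $A_t=\{i:v_i>t\}$ and $B_t=\{i:u_i>t\}$,
$$S_w(v)-S_w(u)=\frac1n\int_{-M}^M\Big(\sum_{A_t\setminus B_t}X_i(t)-\sum_{B_t\setminus A_t}X_i(t)\Big)dt.$$
The two difference sets consist of at most $2+\mathrm{TV}(\mathbf 1_{A_t})+\mathrm{TV}(\mathbf 1_{B_t})$ intervals in total. The coarea formula therefore yields
$$|S_w(v)-S_w(u)|\le\kappa\lambda\big(4M+\mathrm{TV}(v)+\mathrm{TV}(u)\big)+\frac1n\sum_i\Big|\int_{u_i}^{v_i}g_i(t)\,dt\Big|.$$
The last term is at most
$$\frac\kappa2\|v-u\|_2^2+\frac1n\sum_i\int_{\mathbb R}\big(g_i(t)-\kappa|t-u_i|\big)_+dt.$$
The second summand does not involve $v$, and by (2.6) its mean is at most $8\kappa^{-3}b^{-2}$. Independence gives $\mathbf E|S_w(u)|\le n^{-1/2}\|u-\mu^{[n]}\|_2\le R$. Together with (2.3), this proves (2.5).

Now let $G(x):=\int_0^x(F-\tau)$, so that $G(x)\asymp x^2$ on $[-2M,2M]$. Up to a term not involving $v$,
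$$Q(v)=\frac1n\sum_iG(v_i-\mu_i)+S_1(v)+\lambda\mathrm{TV}(v)+O(\eta')$$
uniformly on $[-M,M]^n$. By Lemma A.2, $Q(\bar\theta)\le Q(u)$. Apply (2.5) with $w=1$ and $\kappa$ small, and absorb the terms containing $\kappa$. This gives
$$\mathbf E\big[\|\bar\theta-\mu^{[n]}\|_2^2+\lambda\mathrm{TV}(\bar\theta)\big]\lesssim R+\eta'.$$
A second application of (2.5) bounds $\mathbf E|S_w(\bar\theta)|$. □

The next result is the core of the paper.

**Proposition 2.4.** *Let $Y'$ arise from $Y^0$ by replacing the entries in a deterministic set $O$ with deterministic numbers, and put $R':=R+|O|/n$. Let $\theta$ be either of $\theta^{\tau,\pm}(Y')$, and let $\zeta_i:=\tau-\mathbf 1\{\varepsilon_i\le0\}$. Then*
$$\gamma(\bar\theta-\mu)=\zeta-\xi+z+r,\tag{2.7}$$
*where:*

*a) $\int_0^1z=0$ and $|P_jz|\lesssim\lambda2^j$;*

*b) $|r|\lesssim1$ and $\mathbf E\|r\|_1\lesssim R'$;*

*c) $\mathbf E\xi=0$ and $\mathbf E\|P_j\xi\|_2^2\lesssim2^jn^{-1}\sqrt{R'}$;*

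*d) $\mathbf E\|P_j\xi\|_m^m+\mathbf E\|P_j\zeta\|_m^m\lesssim(2^j/n)^{m/2}$ for each $m\in[2,\infty)$;*

*e) $v:=\zeta-\xi+z$ satisfies $|v|\lesssim1$ and $\mathbf E\|v\|_2^2\lesssim R'$.*

*Proof.* Let $\delta_i:=\bar\theta_i-\mu_i$, and let $d_i$ be its truncation to $[-a,a]$. Put
$$w^\uparrow:=\mathbf 1_{[-a,a]}\frac f{1-F},\qquad w^\downarrow:=\mathbf 1_{[-a,a]}\frac fF,$$
and define
$$\begin{aligned}\xi_i^\uparrow&:=\mathbf 1\{\varepsilon_i\le d_i\}-\mathbf 1\{\varepsilon_i\le0\}-\int_0^{d_i}\mathbf 1\{\varepsilon_i>x\}\,w^\uparrow(x)\,dx,\\ \xi_i^\downarrow&:=\mathbf 1\{\varepsilon_i<d_i\}-\mathbf 1\{\varepsilon_i\le0\}-\int_0^{d_i}\mathbf 1\{\varepsilon_i\le x\}\,w^\downarrow(x)\,dx.\end{aligned}$$

*Step 1: martingales.* Let $\mathcal G_t$ be generated by the indicators $\mathbf 1\{Y_l^0\le t'\}$ with $l\le n$ and $t'\le t$. The process
$$\mathcal M_i(t):=\mathbf 1\{|\varepsilon_i|\le a,\ Y_i^0\le t\}-\int_{-\infty}^t\mathbf 1\{Y_i^0>t'\}\,w^\uparrow(t'-\mu_i)\,dt'$$
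is the usual compensated counting process of one observation [13, Chapter 1], restricted to a deterministic window. By independence, all $\mathcal M_i$ are $(\mathcal G_t)$-martingales. They are bounded and of finite variation. Each has at most one jump, of size one, and almost surely no two of them jump together.

By Lemma A.2 b), $\bar\theta_i$ is a stopping time. Hence $H_i(t):=\mathbf 1\{t\le\bar\theta_i\}-\mathbf 1\{t\le\mu_i\}$ is predictable, and almost surely
$$\xi_i^\uparrow=\mathcal M_i(\bar\theta_i)-\mathcal M_i(\mu_i)=\int H_i\,d\mathcal M_i.$$
Since $[\mathcal M_i,\mathcal M_l]=0$ for $i\neq l$, the $\xi_i^\uparrow$ are centered and uncorrelated. Moreover,
$$\mathbf E(\xi_i^\uparrow)^2=\mathbf E\int H_i^2\,d\langle\mathcal M_i\rangle\lesssim\mathbf E|d_i|.$$
For deterministic $c_i$, the martingale $\sum_ic_i\int H_i\,d\mathcal M_i$ has quadratic variation at most $\sum c_i^2$. The Burkholder–Davis–Gundy inequality gives $\mathbf E|\sum c_i\xi_i^\uparrow|^m\lesssim(\sum c_i^2)^{m/2}$.

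By Lemma A.2 b), the same argument applies to $-Y^0$, $-\mu$ and $-\bar\theta$, for which it produces the variables $-\xi_i^\downarrow$. So the $\xi_i^\downarrow$ have the same properties. Set
$$\xi:=(1-\tau)\xi^\uparrow+\tau\xi^\downarrow.$$
Then c) follows from Lemmas 2.1 c) and 2.3. Assertion d) follows from (2.2), where $\sum c_i^2\le2^j/n$. Here the moment bound also holds for $\zeta$, whose entries are independent, centered and bounded.

*Step 2: interpolated observations.* We have the identity
$$\mathbf 1\{\varepsilon_i>x\}w^\uparrow(x)-\mathbf 1\{\varepsilon_i\le x\}w^\downarrow(x)=(w^\uparrow+w^\downarrow)(x)\big(F(x)-\mathbf 1\{\varepsilon_i\le x\}\big).$$
Consequently,
$$\frac1n\sum_i(\xi_i^\uparrow-\xi_i^\downarrow)=\frac1n\#\{i:\varepsilon_i=d_i\}+S_{w^\uparrow+w^\downarrow}(\bar\theta).$$
The left-hand side is centered, so Lemma 2.3 gives $\mathbf E\#\{i:\varepsilon_i=d_i\}\lesssim nR'$. Call $i$ *exceptional* if $\varepsilon_i=d_i$, $|\delta_i|\ge a$ or $i\in O$. By Lemma 2.3 again, the expected number of exceptional indices is $O(nR')$.

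*Step 3: optimality conditions.* Let $z^0$ be the subgradient from Lemma A.2 c). If $i$ is not exceptional, then $\theta_i=\mu_i+d_i\ne Y_i'$ and $Y_i'=Y_i^0$. Therefore
$$z_i^0+\tau=\mathbf 1\{\varepsilon_i\le d_i\}=\mathbf 1\{\varepsilon_i<d_i\}.$$
On $[-a,a]$, both $(1-\tau)w^\uparrow(x)$ and $\tau w^\downarrow(x)$ equal $\gamma+O(|x|)$. For such $i$, it follows that
$$\xi_i=z_i^0+\zeta_i-\gamma\delta_i+O(\delta_i^2).$$
The vector $r:=\gamma\delta-\zeta+\xi-z^0$ is bounded, so Step 2 and Lemma 2.3 give b). With $z:=z^0+\gamma(\mu^{[n]}-\mu)$ we obtain (2.7). The antiderivative of $z$ is $O(\lambda)$ and vanishes at $1$, which gives a). Finally, $v=\gamma(\bar\theta-\mu)-r$, so e) follows from b), (2.3) and Lemma 2.3. □

Let $\hat\mu_n^0:=\int\bar\theta^{\tau,-}(Y^0)\,\nu(d\tau)$ be the estimator computed from the clean data.

**Lemma 2.5.** *We have $\mathbf E\|\hat\mu_n-\hat\mu_n^0\|_1\lesssim R+\eta$.*

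*Proof.* Suppose first that $\nu$ has a bounded density, and put $\hat F(t):=\mathcal T\big((\mathbf 1\{Y_i\le t\})_i\big)$. For $\tau\ne\hat F_i(t)$, Lemma A.2 shows that $\theta_i^\tau>t$ if and only if $\hat F_i(t)<\tau$. Hence
$$(\hat\mu_n)_i=-M+\int_{-M}^M\nu\big((\hat F_i(t),1)\big)\,dt,$$
and likewise for the clean data. By Lemma A.1 b), the outliers change $\hat F(t)$ by at most $\eta$ in $L^1$, for every $t$. Thus $\|\hat\mu_n-\hat\mu_n^0\|_1\lesssim\eta$ for every realization.

In the other case, condition on $\mathcal O$ and fix $\tau$. Let $Y^\pm$ equal $\pm(M+1)$ on $\mathcal O$ and $Y^0$ elsewhere. By Lemma A.2 a), all truncated $\tau$-strings of $Y$ and of $Y^0$ lie between $\bar\theta^{\tau,-}(Y^-)$ and $\bar\theta^{\tau,+}(Y^+)$. Integrate (2.7) over $(0,1)$ for these two vectors and take expectations. Only $r$ contributes, so
$$\mathbf E\int_0^1\big(\bar\theta^{\tau,+}(Y^+)-\bar\theta^{\tau,-}(Y^-)\big)\lesssim R+\eta.$$
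Integration with respect to $|\nu|$ completes the proof. □

### 2.5 Asymptotic Normality

**Theorem 2.6.** *Let $|\mu|\le L$, $1/n\le\lambda\le1$ and $1/2<s<1$.*

*a) Under Assumption 2.2,*
$$\mathbf E\|\hat\mu_n-\mu-\chi(\varepsilon)\|_{-s,2}\lesssim\lambda^sR^{(1-s)/2}+n^{-1/2}R^{1/4}+R+\eta.$$

*b) If, instead, the errors have mean zero and variance $\sigma^2<\infty$, and $k=0$, then*
$$\mathbf E\|\mathcal TY-\mu-\varepsilon\|_{-s,2}\lesssim\lambda^sR^{(1-s)/2}.$$

*Proof.* Suppose a random function $z$ satisfies
$$\mathbf E\|P_jz\|_2^2\lesssim\min\{\lambda^24^j,\ R+\lambda\sqrt R\,2^j\}\quad\text{for all }j.\tag{2.8}$$
Splitting the sum in Lemma 2.1 a) at $2^j=\sqrt R/\lambda$ then gives $\mathbf E\|z\|_{-s,2}^2\lesssim\lambda^{2s}R^{1-s}$. Note also that $1/n\le\lambda\sqrt R$.

a) Here $\omega(x)=x$. By Lemmas 2.5 and 2.1 b), we may replace $\hat\mu_n$ by $\hat\mu_n^0$. Since $\int q_\tau\,\nu(d\tau)=0$, Minkowski's inequality reduces the claim to a single $\tau$, for which we use (2.7) with $O=\emptyset$. Lemma 2.1 gives
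$$\mathbf E\|r\|_{-s,2}\lesssim R,\qquad\mathbf E\|\xi\|_{-s,2}\lesssim n^{-1/2}R^{1/4}.$$
The function $z=v-\zeta+\xi$ satisfies (2.8) by parts a), d) and e) of Proposition 2.4.

b) We first bound $e:=\mathcal TY-\mu$ in $L^1$. Let $U_0:=0$. Put $U_i:=U_{i-1}+\varepsilon_i$ if $i<n$ and this number has modulus at most $b$, and put $U_i:=0$ otherwise. Let $g_i:=U_{i-1}+\varepsilon_i-U_i$. Then $U_i^2+g_i^2=(U_{i-1}+\varepsilon_i)^2$, so $\sum\mathbf Eg_i^2=n\sigma^2$. Since $|g_i|\le g_i^2/b$ for $i<n$,
$$\mathbf E\|g\|_1\le\sigma^2/b+\sigma n^{-1/2}\lesssim\sqrt R.$$
Let $\theta^*:=\mathcal T(u+\varepsilon-g)$. The partial sums of $\varepsilon-g$ are the $U_i$. The variational inequality for $\theta^*$ and summation by parts give
$$\|\theta^*-u\|_2^2\le\lambda\mathrm{TV}(u)-\lambda\mathrm{TV}(\theta^*)+\lambda\mathrm{TV}(\theta^*-u)\le2R.$$
By Lemma A.1 b), $\|\mathcal TY-\theta^*\|_1\le\|\mu^{[n]}-u\|_1+\|g\|_1$. With (2.3), we obtain $\mathbf E\|e\|_1\lesssim\sqrt R$.

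Now put $z:=e-\varepsilon$. Lemma A.1 a) and (2.3) give $|P_jz|\lesssim\lambda2^j$. Since also $|P_jz|\le|P_j\varepsilon|+|P_je|$, we have
$$|P_jz|^2\lesssim|P_j\varepsilon|^2+\lambda2^j|P_je|.$$
Integrating and using Lemma 2.1 c) yields (2.8). □

Write $\lambda_\alpha:=n^{-(1+\alpha)/(1+2\alpha)}$, and let $\dot W$ be standard Gaussian white noise.

**Corollary 2.7.** *Let $\mu\in\mathscr B_\alpha(L)$, $1/n\le\lambda\le\lambda_\alpha$, $1<p<\infty$ and $s>s_p$.*

*a) Under Assumption 2.2, if $\alpha>1/2$, $n^{3/4}\lambda\to\infty$ and $k=o(\sqrt n)$, then*
$$\sqrt n(\hat\mu_n-\mu)\xrightarrow{d}\big(\mathbf E\chi(\varepsilon_1)^2\big)^{1/2}\,\dot W\quad\text{in }W^{-s,p}.$$

*b) Under the assumptions of Theorem 2.6 b), for any $\alpha\in(0,1]$,*
$$\sqrt n(\mathcal TY-\mu)\xrightarrow{d}\sigma\dot W\quad\text{in }W^{-s,p}.$$

*Proof.* By (2.1), it suffices to treat $p=2$ and $1/2<s<1$. For $\lambda\le\lambda_\alpha$ we have $R\lesssim(n\lambda)^{-2}$. Hence
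$$\lambda^sR^{(1-s)/2}\lesssim n^{-1/2}(n\lambda^2)^{s-1/2}=o(n^{-1/2}).$$
In case a), also $R=o(n^{-1/2})$. So the remainders in Theorem 2.6 are negligible.

Let $X$ be $\chi(\varepsilon)$ or $\varepsilon$, respectively. By Lemma 2.1, $\sqrt nX$ has bounded second moment in $W^{-s_0,2}$ for $1/2<s_0<s$. By (2.1), it is tight in $W^{-s,2}$. Lindeberg's theorem, applied to $\sqrt n\int X\varphi$ for smooth $\varphi$, identifies the limit. □

For large $n$, the choice $\lambda=n^{-3/4}\log n$ is admissible in both parts, whatever $\alpha>1/2$ may be.

**Remark 2.8.** If $k=0$, Corollary 2.7 a) also holds without truncation, so no bound on $\mu$ need be known. Indeed, suppose some string exceeds $M$. Then $\{i:\hat F_i(M)\le\tau_2\}$ is nonempty. Comparing it with the empty set in Lemma A.1 c), we find an interval $I$ with
$$\sum_{i\in I}(\mathbf 1\{Y_i\le M\}-\tau_2)+b\,\mathrm{TV}(\mathbf 1_I)\le0.$$
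The summands have means bounded below by a positive constant, and either $\mathrm{TV}(\mathbf 1_I)\ge1$ or $|I|=n\ge b$. Hoeffding's inequality bounds the probability of this event by $n^2e^{-cb}\to0$. The level $-M$ is treated symmetrically.

**Remark 2.9.** Robustness can be had at an arbitrarily small loss of efficiency. Let $f$ be symmetric, positive and $C^1$, with Fisher information $\mathcal I<\infty$. As for classical L-estimators [7], take an odd function $\chi_0$ with $\chi_0'\in C_c^\infty$ and $\mathbf E\chi_0'(\varepsilon_1)=1$, and put $\nu(d\tau)=\chi_0'(q_\tau)\,d\tau$. Then $\nu$ has a bounded density, satisfies the centering condition and gives $\chi=\chi_0$. Such functions approximate $-f'/(\mathcal If)$ in $L^2(F)$. The limiting variance can therefore be brought arbitrarily close to the information bound $1/\mathcal I$.

### 2.6 Minimax Rates

**Theorem 2.10.** *Let $1/2\le\alpha\le1$, $0<s<1$, $1<p<\infty$ and $N:=n^{1/(1+2\alpha)}$. Put*
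$$\varrho_n:=n^{-1/2}\,\Gamma_{1/2-s}(N)+\omega(\eta).$$

*a) Let Assumption 2.2 hold and let $\lambda=\lambda_\alpha$. Suppose that $p\le2$ or that*
$$s+\frac1p>\frac12+\frac{\min\{s,1/2\}}{2\alpha}.\tag{2.9}$$
*Then $\mathbf E\|\hat\mu_n-\mu\|_{-s,p}\lesssim\varrho_n$, uniformly over $\mu\in\mathscr B_\alpha(L)$ and the admissible outliers.*

*b) If $F$ has finite Fisher information for location, the worst-case risk of every estimator over $\mathscr B_\alpha(L)$ is at least a constant multiple of $\varrho_n$. This holds for all the above $s$ and $p$, even if only deterministic sets $\mathcal O$ are allowed.*

For $s>s_p$, condition (2.9) holds and $\varrho_n=n^{-1/2}+\eta$. This upper bound extends to $s\ge1$ by (2.1). Since the classes are nested, the single choice $\lambda=n^{-3/4}$ achieves it for all $\alpha\ge1/2$. For $s\le s_p$ and $\eta\asymp n^{-1/2}$, in contrast, $\sqrt n\,\varrho_n\to\infty$.

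*Proof.* a) We have $\lambda=N^{-1-\alpha}$, $n^{-1/2}=N^{-\alpha-1/2}$ and $R\lesssim N^{-2\alpha}$. Also,
$$N^{-\alpha-\min\{s,1/2\}}\le\varrho_n.$$
As before, we pass to $\hat\mu_n^0$ and then to a single $\tau$. By Lemma 2.1 b), Lemma 2.5 and (2.7), the risk is bounded by a constant multiple of
$$\omega(\eta)+\omega(N^{-2\alpha})+\sup_\tau\mathbf E\|v\|_{-s,p}.$$

Consider the second term. If $s+1/p>1$, it equals $N^{-2\alpha}\le n^{-1/2}$. If $s+1/p\le1$, it equals $N^{-2\alpha(s+1/p)}$ up to a possible logarithm, which is $O(\varrho_n)$ under the strict inequality (2.9). For $p\le2$, condition (2.9) fails only when $p=2$, $\alpha=1/2$ and $s\le1/2$. In that case $\omega(N^{-1})=n^{-1/2}\Gamma_{1/2-s}(N)$.

For the third term, put $A_{j,m}:=(\mathbf E\|P_jv\|_m^m)^{1/m}$ and $t_j:=2^j/N$. Proposition 2.4 gives, for every finite $m\ge1$,
$$A_{j,2}\lesssim N^{-\alpha},\qquad A_{j,m}\lesssim N^{-\alpha}\min\{\sqrt{t_j}+t_j,\ N^\alpha\}.$$
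For $t_j\le1$, this shows $A_{j,p}\lesssim(2^j/n)^{1/2}$. In Lemma 2.1 a), these levels contribute $O(n^{-1/2}\Gamma_{1/2-s}(N))$ to the expected norm.

For $t_j>1$, we have
$$A_{j,p}\lesssim N^{-\alpha}\min\{t_j,N^\alpha\}^\vartheta\quad\text{for any }\vartheta\in(0,1]\text{ with }\vartheta>1-2/p.$$
This is immediate if $p\le2$. Otherwise it follows from Hölder's inequality with $1/p=(1-\vartheta)/2+\vartheta/m$. These levels therefore contribute at most a constant multiple of
$$N^{-\alpha-s}\sum_{t_j>1}t_j^{-s}\min\{t_j,N^\alpha\}^\vartheta.$$
If $s>1-2/p$, take $\vartheta<s$, and the sum is bounded. If $s\le1-2/p$, then (2.9) forces $s>1/2$ and
$$\alpha(1-2/p-s)<\alpha s-1/2\le s-1/2.$$
Choose $\vartheta>1-2/p$ with $\alpha(\vartheta-s)\le s-1/2$. The sum is then $O(N^{\alpha(\vartheta-s)})$, and the contribution is $O(n^{-1/2})$.

b) Take a compactly supported orthonormal $C^2$ wavelet, and keep only those $\psi_{jl}$ supported in $[1/4,3/4]$. For $j\ge j_0$, their number at level $j$ is of order $2^j$. The wavelet characterization of $W^{s,p'}=B^s_{p',p'}$ [19, Chapter 6] gives
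$$\Big\|\sum c_{jl}\psi_{jl}\Big\|_{W^{s,p'}(\mathbb R)}^{p'}\lesssim\sum2^{jp'(s+1/2-1/p')}|c_{jl}|^{p'}.$$
By duality,
$$\|h\|_{-s,p}^p\gtrsim\sum_{j\ge j_0}\sum_la_j|\langle h,\psi_{jl}\rangle|^p,\qquad a_j:=2^{jp(1/2-1/p-s)}.\tag{2.10}$$

For the first term of $\varrho_n$, we use Assouad's method [21, Chapter 2] without outliers. Let
$$\mu=cn^{-1/2}\sum_{j_0\le j\le j_0+\log_2N}\ \sum_l\epsilon_{jl}\psi_{jl}$$
with independent uniform signs $\epsilon_{jl}$. Summing over the levels bounds the $C^\alpha$-norm by $O(cn^{-1/2}N^{\alpha+1/2})=O(c)$. So $\mu\in\mathscr B_\alpha(L)$ for small $c$.

Changing one sign changes the law of the data by at most $\mathcal Ic^2$ in squared Hellinger distance. For small $c$, every estimator thus gets each sign wrong with probability at least $1/4$. Let $B:=\sum_{j,l}a_j\asymp\Gamma_{1/2-s}(N)^p$, and let $\pi\in[0,1]$ be the fraction of this weight carried by the wrong signs. By (2.10), the loss is at least a constant multiple of
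$$n^{-1/2}(B\pi)^{1/p}\ge n^{-1/2}B^{1/p}\pi.$$
Since $\mathbf E\pi\ge1/4$, the first term follows.

For the second term, let $k\ge1$, $\ell:=c\eta$ and $J_t:=[t,t+\ell]$ with $0\le t\le3/4$. For small $c$ and $j_0\le j\le j_0+\log_2(1/\eta)$, the function $t\mapsto\langle\mathbf 1_{J_t},\psi_{jl}\rangle$ has $L^p$-norm at least $\ell\|\psi_{jl}\|_p/2$. Integrating (2.10) over $t$, we find a $t$ with
$$\|\mathbf 1_{J_t}\|_{-s,p}^p\gtrsim\eta^p\sum_{j_0\le j\le j_0+\log_2(1/\eta)}2^{jp(1-1/p-s)}\asymp\omega(\eta)^p.$$
The signals $0$ and $(L/2)\mathbf 1_{J_t}$ lie in $\mathscr B_\alpha(L)$, and their cell averages differ in at most $k+1\le2k$ places. Split these places into two sets of size at most $k$. Under each signal, shift the observations in one of the sets so that they match the other signal. The two resulting data vectors have the same law, and the triangle inequality completes the proof. □

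**Remark 2.11.** The tube used in [16] is too wide to give the rate $n^{-1/2}$ uniformly in $W^{-s,2}$ with $s<1$. Let $\lambda\asymp n^{-1/2}$, $\sigma>0$ and $1/2<s<1$ in the setting of Theorem 2.6 b). Then, as $n\to\infty$,
$$\sup_{\mu\in\mathscr B_\alpha(L)}\mathbf E\|\mathcal TY-\mu\|_{-s,2}\asymp n^{-(\alpha+s)/(2+2\alpha)}.$$
That theorem and Lemma 2.1 give the upper bound. For the lower bound, take $\mu=c2^{-j(\alpha+1/2)}\sum_l\psi_{jl}$ with $2^{-j(1+\alpha)}\asymp\lambda$. For small $c$, its antiderivative is bounded by $\lambda/2$ and vanishes at $1$. By Donsker's theorem, the string is then a straight line with probability bounded away from zero. On this event $\mathcal TY$ is constant, and (2.10) gives an error of order at least $2^{-j(\alpha+s)}$.

## 3 A Robust State Recovery Strategy

Let $\mathscr X$ and $\mathscr Y$ be separable Banach spaces. We assume that $(W^{-s,p})^d$ is mapped into $\mathscr Y$ by a bounded linear map, which we suppress in the notation. The main case is $\mathscr Y=(W^{-s,p})^d$.

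Let $y=\mathcal A(x^\dagger)$ have components in $\mathscr B_\alpha(L)$, each observed as in Section 2.2, with iid error vectors. We assume the stability estimate
$$\|x-x^\dagger\|_{\mathscr X}\le\phi\big(\|\mathcal A(x)-y\|_{\mathscr Y}\big)\quad\text{for }x\in\mathfrak D(\mathcal A),\tag{3.1}$$
where $\phi$ is concave and nondecreasing on $[0,\infty)$. The hypothesis of [16, Theorem 3.5] implies (3.1) with linear $\phi$ and $s\ge1$.

**Definition 3.1.** Fix $\bar x\in\mathscr X$, $c_0>0$ and $q>1$. Fix also a sequence $(x_m)\subset\mathfrak D(\mathcal A)$ such that the pairs $(x_m,\mathcal A(x_m))$ are dense in the graph of $\mathcal A$.

I) Compute $\hat y_n$ by applying (2.4) to each component.

II) With
$$\mathcal F_n(x):=\|\mathcal A(x)-\hat y_n\|_{\mathscr Y}^p+c_0n^{-p/2}\|x-\bar x\|_{\mathscr X}^q,$$
let $\hat x_n$ be the first $x_m$ satisfying $\mathcal F_n(x_m)\le\inf\mathcal F_n+n^{-p}$.

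Up to normalization, $\mathcal F_n$ is the functional of [16]. It is continuous on the graph of $\mathcal A$, so $\hat x_n$ exists and is measurable without any continuity assumption on $\mathcal A$. The next theorem holds equally for any other measurable choice within the same tolerance.

**Theorem 3.2.** *Assume (3.1).*

*1) If each component satisfies the hypotheses of Theorem 2.10 a), then*
$$\mathbf E\|\hat x_n-x^\dagger\|_{\mathscr X}\le\phi(C\varrho_n),$$
*where $C$ is uniform over bounded sets of $x^\dagger$. In particular, let Assumption 2.2 hold with $\alpha\ge1/2$ and $\lambda=n^{-3/4}$, and let $\phi$ be linear. Then, for any $s>s_p$,*
$$\mathbf E\|\hat x_n-x^\dagger\|_{\mathscr X}\lesssim n^{-1/2}+\eta.$$

*2) Let each component satisfy the hypotheses of Corollary 2.7 a) with $p=2$. Let $\mathscr Y$ be a Hilbert space and $\phi$ be linear. Suppose $x^\dagger$ is an interior point of $\mathfrak D(\mathcal A)$ at which $\mathcal A$ has a Fréchet derivative $D$. Then*
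$$\sqrt n(\hat x_n-x^\dagger)\xrightarrow{d}D^{-1}\Pi\,\Sigma^{1/2}\dot{\mathbf W}\quad\text{in }\mathscr X.$$
*Here $\Pi$ is the orthogonal projection onto the range of $D$, $\dot{\mathbf W}$ is $d$-variate white noise, and $\Sigma$ is the covariance matrix of the influence functions of the components. The same holds with the classical string in Step I) under the hypotheses of Corollary 2.7 b), with $\Sigma$ the covariance matrix of the errors.*

*Proof.* Put $e:=\hat y_n-y$. From $\mathcal F_n(\hat x_n)\le\mathcal F_n(x^\dagger)+n^{-p}$ and the triangle inequality,
$$\|\mathcal A(\hat x_n)-y\|_{\mathscr Y}\le2\|e\|_{\mathscr Y}+Cn^{-1/2}.\tag{3.2}$$
Assertion 1) follows from (3.1), Jensen's inequality, Theorem 2.10 and the comments after its statement.

For 2), estimate (3.1) shows that $D$ is bounded below. Its range is therefore closed, and $D^{-1}\Pi$ is bounded. By Corollary 2.7 and (3.2), both $h:=\hat x_n-x^\dagger$ and $h^*:=D^{-1}\Pi e$ are $O_{\mathbf P}(n^{-1/2})$. With probability tending to one, $x^\dagger+h^*\in\mathfrak D(\mathcal A)$. The penalties at this point and at $\hat x_n$ differ by $o_{\mathbf P}(n^{-1})$. Comparing the two values of $\mathcal F_n$ and linearizing $\mathcal A$ gives
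$$\|Dh-e\|_{\mathscr Y}^2\le\|Dh^*-e\|_{\mathscr Y}^2+o_{\mathbf P}(n^{-1}).$$
By Pythagoras' theorem, $\|D(h-h^*)\|_{\mathscr Y}=o_{\mathbf P}(n^{-1/2})$. Finally, the proof of Corollary 2.7, with vector-valued test functions, gives $\sqrt n\,e\xrightarrow{d}\Sigma^{1/2}\dot{\mathbf W}$. □

## 4 Examples and Applications

### 4.1 Euler–Bernoulli Beams

In [16, Section 4.2], the deflection $w$ of a simply supported beam is recovered from noisy measurements of the load $y=EIw^{(4)}$. Normalize the length to one. The forward operator is then an isomorphism from $W^{2,2}\cap H_0^1$ onto its dual.

For a load in $\mathscr B_{1/2}(L)$, under Assumption 2.2 and with $\lambda=n^{-3/4}$, Theorem 3.2 gives
$$\mathbf E\|\hat w_n-w\|_{W^{2,2}}\lesssim n^{-1/2}+\eta,$$
whatever the size of the outliers. The classical string does not protect Step I) in this way. By Lemma A.1 a), $|\int(\mathcal TY-Y)\varphi|\le\lambda$ for $\varphi(t)=t(1-t)$. A single outlier can therefore make its error in the dual norm arbitrarily large.

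### 4.2 Fractional Reaction–Diffusion

Let $0<s<1$, let $\mathscr X$ be the closure of $C_c^\infty(0,1)$ in $H^s(\mathbb R)$, and let $\mathscr Y=\mathscr X'$. Consider
$$\mathcal A(x)=(-\Delta)^sx+\Phi(x),$$
where $\Phi\colon\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz. This operator is strongly monotone and Lipschitz, and hence a bi-Lipschitz bijection from $\mathscr X$ to $\mathscr Y$. Its stability index is $s<1$, outside the range of [16, Theorem 3.5].

Take loads in $\mathscr B_1(L)$, Gaussian or Cauchy errors, and adversarial outliers. The interquartile string with $\lambda=n^{-2/3}$ and $M$ as in Assumption 2.2 recovers the state in $\mathscr X$ at the rate
$$\begin{cases}n^{-(1+s)/3}+\eta^{s+1/2},&s<1/2,\\ \sqrt{(\log n)/n}+\eta\sqrt{\log(e/\eta)},&s=1/2,\\ n^{-1/2}+\eta,&s>1/2.\end{cases}$$
These rates are minimax. Indeed, any estimator $\tilde x$ yields the estimator $\mathcal A(\tilde x)$ of the load. Since (2.10) also holds for the norm of $\mathscr X'$, the proof of Theorem 2.10 b) applies to it.

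## 5 Conclusions

With quantile taut strings in the first step, the strategy of [16] keeps its parametric rate for all $s>\max\{1/2,1-1/p\}$. Under Assumption 2.2, it needs no moments and tolerates $O(\sqrt n)$ outliers. For errors of finite Fisher information, neither the order of this number nor, at this level of contamination, the range of $s$ can be improved. The underlying linearization also gives limit laws and minimax rates in stronger norms.

Three questions remain open here. We have no matching upper bound when $p>2$ and (2.9) fails. For $s<1/2$, our minimax tuning requires knowledge of $\alpha$. Finally, for a single quantile level we have treated only outlier positions that are independent of the errors.

## A Level Sets of Taut Strings

The facts below are essentially known, and we include proofs for completeness. The level-set method is that of [5, 6], and the contraction argument is due to [8]. Extremal quantile strings appear in [14]. An isotonic analogue of Lemma A.2 a) is given in [20].

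**Lemma A.1.** *For $y,y'\in\mathbb R^n$, the following hold.*

*a) $|\int_0^t(\mathcal Ty-y)|\le\lambda$ for all $t$, and $\int_0^1(\mathcal Ty-y)=0$.*

*b) $\mathcal T$ preserves order, and $\|\mathcal Ty-\mathcal Ty'\|_1\le\|y-y'\|_1$.*

*c) The smallest and largest minimizers of $A\mapsto\sum_{i\in A}(y_i-\tau)+b\,\mathrm{TV}(\mathbf 1_A)$ are $\{\mathcal Ty<\tau\}$ and $\{\mathcal Ty\le\tau\}$.*

*Proof.* The vector $\theta=\mathcal Ty$ is characterized by $\theta_i-y_i=b(h_i-h_{i-1})$, where $h_0=h_n=0$, $|h_i|\le1$, and $h_i=\operatorname{sign}(\theta_{i+1}-\theta_i)$ at each jump. This proves a).

Let $y\le y'$ and $\theta'=\mathcal Ty'$. Replacing $(\theta,\theta')$ by $(\theta\wedge\theta',\theta\vee\theta')$ increases neither the sum of the two quadratic terms nor the sum of the two variations. Uniqueness gives $\theta\le\theta'$. For general $y,y'$, it follows that
$$|\mathcal Ty-\mathcal Ty'|\le\mathcal T(y\vee y')-\mathcal T(y\wedge y').$$
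Integrating and using a) proves b).

For c), write the functional as
$$\sum_A(\theta_i-\tau)+\Big[\sum_A(y_i-\theta_i)+b\,\mathrm{TV}(\mathbf 1_A)\Big].$$
By summation by parts, the bracket is nonnegative and vanishes on the lower level sets of $\theta$. □

**Lemma A.2.** *Let $y\in\mathbb R^n$ and $\hat F(t):=\mathcal T\big((\mathbf 1\{y_i\le t\})_i\big)$.*

*a) The smallest and largest $\tau$-strings exist and satisfy, for all $t$,*
$$\{\theta^{\tau,-}>t\}=\{\hat F(t)<\tau\},\qquad\{\theta^{\tau,+}>t\}=\{\hat F(t)\le\tau\}.$$
*In particular, $\bar\theta^{\tau,\pm}$ are nonincreasing functions of the indicators $\mathbf 1\{y_i\le t\}$, $|t|\le M$. The truncation of any $\tau$-string minimizes $Q$ over $[-M,M]^n$.*

*b) Whether $\theta_i^{\tau,\pm}\le t$ is determined by $(\mathbf 1\{y_l\le t\})_l$. Whether $\theta_i^{\tau,\pm}\ge t$ is determined by $(\mathbf 1\{y_l\ge t\})_l$.*

*c) For each $\tau$-string $\theta$, there is $z^0\in\mathbb R^n$ with*
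$$\mathbf 1\{y_i<\theta_i\}\le z_i^0+\tau\le\mathbf 1\{y_i\le\theta_i\},\qquad\sup_t\Big|\int_0^tz^0\Big|\le\lambda,\qquad\int_0^1z^0=0.$$

*Proof.* By Lemma A.1 b), each $\hat F_i$ is a right-continuous step function that increases from $0$ to $1$. The identities in a) therefore define two vectors. For $B>0$ and $\theta\in[-B,B]^n$, the coarea formula gives
$$Q(\theta)=Q(-B,\dots,-B)+\frac1n\int_{-B}^B\Big[\sum_{i:\,\theta_i>t}(\mathbf 1\{y_i\le t\}-\tau)+b\,\mathrm{TV}(\mathbf 1_{\{\theta>t\}})\Big]dt.$$
By Lemma A.1 c), the level sets of our two vectors minimize the bracket for every $t$. Hence $\theta$ minimizes $Q$ if and only if its level sets minimize the bracket for almost every $t$. Together with Lemma A.1, this proves a); for the last assertion, take $B=M$.

Assertion b) follows from a), together with $\{\theta^{\tau,-}\ge t\}=\{\hat F(t-)<\tau\}$ and $\{\theta^{\tau,+}\ge t\}=\{\hat F(t-)\le\tau\}$. Finally, c) follows from $0\in\partial Q(\theta)$, with $z_i^0=b(h_i-h_{i-1})$ and $h$ as in the previous proof. The conditions in c) depend only on the signs of $y_i-\theta_i$, so $z^0$ can be chosen measurably. □
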